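# A Sign-Flip Proof of the Width Barrier for Linearized Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Minoza, Medina and Ibañez state that linearized attention cubes the condition number $\kappa$ of the input Gram matrix, so that width $m=\Omega(\kappa^6n\log n/\varepsilon^2)$ is necessary for the neural tangent kernel (NTK) to be within $\varepsilon$ of its limit. Their argument, based on the matrix Bernstein inequality, gives only a sufficient width. The necessity claim is false in its printed generality. This paper proves a corrected theorem, in both directions, from two short scalar arguments.

Reversing the sign of every weight shows that $m>\kappa^6\lambda_r^6/(144\varepsilon^2)$ is necessary for every dataset, where $\lambda_r$ is the least positive Gram eigenvalue. This gives the printed bound whenever $\lambda_r^6=\Omega(n\log n)$. The printed bound fails whenever $\lambda_r^6=o(n)$. An entrywise estimate recovers the original sufficient width for attention, with the rank in place of $n\log n$ at fixed confidence. Neither direction of the corrected theorem uses matrix concentration.

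## 1 Introduction

Kernel descriptions of a wide network begin by replacing its random NTK with the infinite-width limit [2]. The main theorem of Minoza, Medina and Ibañez [1, Theorem 4.8] concerns the width at which this replacement is accurate for a two-layer ReLU network preceded by linearized attention. For incoherent unit-norm data with Gram matrix $\mathbf G$, it makes three assertions:

- **(A)** Attention replaces $\mathbf G$ by $\mathbf G^3$, and the effective condition number $\kappa$ by $\kappa^3$.
- **(B)** Kernel error at most $\varepsilon$ requires $m=\Omega(\kappa^6n\log n/\varepsilon^2)$.
- **(C)** Without attention, the corresponding width is of order $n\log n/\varepsilon^2$.

The proof in [1] bounds the error from above by $O(\lambda_1^3\sqrt{n\log n/m})$, where $\lambda_1=\|\mathbf G\|_2$, and compares this with $\lambda_r^3/2$. It therefore shows that the width in (B) *suffices* for error $O(\varepsilon\lambda_r^3)$. Appendix D.4 of [1] acknowledges that the condition is a sufficient one, and leaves open whether $m=o(\kappa^6)$ is insufficient.

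**Central question.** *How much of the width barrier is true, and how little is needed to prove it?*

### 1.1 Contributions

- *A short proof in both directions.* Theorem 4.3 proves (A), the sufficient width derived in [1], and corrected forms of (B) and (C). It also shows that $m=o(\kappa^6)$ is insufficient at the error scale $\lambda_r^3$. The only concentration result used is the scalar Hoeffding inequality.
- *The correction is unavoidable.* Assertions (B) and (C) cannot be proved verbatim, because they have counterexamples (Propositions 4.5 and 4.7). Up to a logarithm, Theorem 4.3 covers the whole range in which (B) is true (Proposition 4.6). These three propositions play no part in the proof of the theorem.

## 2 Related Work

**Sufficient widths.** Du, Zhai, Póczos and Singh [3, Lemma 3.1] control the ReLU kernel entry by entry, at a cost of order $n^2\log n$ in width. Lemma 4.2 below is their method, with the sizes of the entries retained and a standard convexity step replacing the union bound. The observation made here is that this already improves on the estimate in [1].

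**Matrix concentration.** Song and Yang [4] apply matrix concentration to the same kernel. Wang and Zhu [5, Theorem 2.7] obtain a $\sqrt{\log n/m}$ rate with Gaussian output weights. The upper bound in Proposition 4.6 is a routine estimate of this kind and is not claimed as new. The matrix Bernstein inequality used in [1] is Tropp's [6], whose proof rests on Lieb's concavity theorem.

**Necessary widths.** Tropp [7] bounds the mean-square norm of an independent matrix sum from below by its matrix variance, which must then be estimated for the model at hand. Wang and Zhu [5] determine the limiting spectrum of kernel fluctuations for nearly orthogonal data. Lemma 4.1 holds for every dataset and every width. Its ingredients, antithetic coupling [8] and the Paley–Zygmund argument [9], are classical. No earlier use of them for this bound is known to the author.

## 3 Methodology

### 3.1 Architecture

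Let $\mathbf X\in\mathbb R^{n\times d}$ have unit rows $\mathbf x_i$ and rank $r$. Let $\lambda_1\ge\dots\ge\lambda_r>0$ be the positive eigenvalues of $\mathbf G=\mathbf X\mathbf X^T$, and put $\kappa=\kappa_d(\mathbf G)=\lambda_1/\lambda_r$. The data are *$\mu$-incoherent* if $|\mathbf x_i^T\mathbf x_j|\le\mu/\sqrt d$ for all $i\ne j$.

**Definition 3.1 (Networks).** The network
$$\mathbf z\mapsto \frac1{\sqrt m}\sum_{s=1}^m a_s\max(\mathbf w_s^T\mathbf z,0)$$
has fixed signs $a_s$ and trainable weights $\mathbf w_s$, initialized independently from $\mathcal N(0,\tau^2\mathbf I)$ with $\tau>0$. It is applied to the rows $\mathbf z_i$ of a feature matrix $\mathbf Z$. The choice $\mathbf Z=\mathbf X$ is called **2L-ReLU**, and $\mathbf Z=\mathbf X\mathbf X^T\mathbf X$ is called **MLP-Attn**.

Set $\mathbf H=\mathbf Z\mathbf Z^T$ and $\mathbf D_s=\operatorname{diag}(\mathbf 1[\mathbf w_s^T\mathbf z_i>0])_{i\le n}$. The NTK at initialization, its limit and its error are
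$$\mathbf K_m=\frac1m\sum_{s=1}^m\mathbf D_s\mathbf H\mathbf D_s,\qquad \mathbf K_\infty=\mathbb E[\mathbf D_1\mathbf H\mathbf D_1],\qquad \boldsymbol\Delta=\mathbf K_m-\mathbf K_\infty .$$

### 3.2 Accuracy

The error is random, so a confidence level is needed. None is specified in [1]. Throughout, $0<\delta\le1/8$.

**Definition 3.2 (Tolerance).** Width $m$ *attains tolerance* $t$ if $\Pr(\|\boldsymbol\Delta\|_2\le t)\ge1-\delta$.

The statement in [1] uses $t=\varepsilon$. Its proof uses $t$ of order $\varepsilon\lambda_r^3$. Both are treated below.

## 4 Theoretical Analysis

The argument places the kernel error between two norms of the feature Gram matrix:
$$\frac{\|\mathbf H\|_2}{\sqrt m}\ \overset{\text{Lemma 4.1}}{\lesssim}\ \|\boldsymbol\Delta\|_2\ \overset{\text{Lemma 4.2}}{\lesssim}\ \frac{\|\mathbf H\|_F}{\sqrt m}.$$
Both lemmas hold for any $\mathbf Z$ with nonzero rows. Attention enters only through the substitution $\mathbf H=\mathbf G^3$.

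**Lemma 4.1 (Sign Flip).** *For every $m\ge1$,*
$$\Pr\left(\|\boldsymbol\Delta\|_2>\frac{\|\mathbf H\|_2}{12\sqrt m}\right)>\frac18 .$$

*Proof.* Replacing every $\mathbf w_s$ by $-\mathbf w_s$ gives an error $\boldsymbol\Delta'$ with the same law as $\boldsymbol\Delta$. Almost surely it replaces $\mathbf D_s$ by $\mathbf I-\mathbf D_s$. The terms quadratic in $\mathbf D_s$ cancel in the difference:
$$\boldsymbol\Delta-\boldsymbol\Delta'=\mathbf B\mathbf H+\mathbf H\mathbf B,\qquad \mathbf B=\frac1m\sum_s\left(\mathbf D_s-\tfrac12\mathbf I\right).$$
Let $\mathbf u$ be a unit eigenvector of $\mathbf H$ with eigenvalue $h=\|\mathbf H\|_2$. Since $\mathbf H\succeq0$,
$$\|\boldsymbol\Delta\|_2+\|\boldsymbol\Delta'\|_2\ \ge\ \|(h\mathbf I+\mathbf H)\mathbf B\mathbf u\|_2\ \ge\ h\|\mathbf B\mathbf u\|_2. \tag{1}$$

The matrix $\mathbf B$ is diagonal, and $\eta_i=2\sqrt m\,B_{ii}$ is a sum of $m$ independent fair signs divided by $\sqrt m$. Thus $\mathbb E\eta_i^2=1$ and $\mathbb E\eta_i^4=3-2/m$. The convex combination $Y=\sum_iu_i^2\eta_i^2=4m\|\mathbf B\mathbf u\|_2^2$ therefore has $\mathbb EY=1$ and $\mathbb EY^2\le3$. By Cauchy–Schwarz,
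$$1=\mathbb EY\le\tfrac19+\sqrt{3\Pr(Y>1/9)},$$
so $\Pr(Y>1/9)\ge64/243>1/4$. On this event, (1) forces one of the two identically distributed norms to exceed $h/(12\sqrt m)$. ∎

**Lemma 4.2 (Entrywise Averaging).** *For every $m\ge1$, with probability at least $1-\delta$,*
$$\|\boldsymbol\Delta\|_2\le\|\boldsymbol\Delta\|_F\le\|\mathbf H\|_F\sqrt{\frac{\log(3/\delta)}m}.$$

*Proof.* Each entry is $\Delta_{ij}=H_{ij}\xi_{ij}$, where $\xi_{ij}$ is a centered average of $m$ independent Bernoulli variables. Hoeffding's inequality [10] gives $\Pr(m\xi_{ij}^2>t)\le2e^{-2t}$, so
$$\mathbb Ee^{m\xi_{ij}^2}\le1+\int_0^\infty e^t\cdot2e^{-2t}\,dt=3.$$
The variable $V=m\|\boldsymbol\Delta\|_F^2/\|\mathbf H\|_F^2$ is a convex combination of the $m\xi_{ij}^2$. Hence $\mathbb Ee^V\le3$, and Markov's inequality gives $\Pr(V>\log(3/\delta))\le\delta$. ∎

**Theorem 4.3 (Spectral Amplification and Width).** *Let $\mathbf X$ have unit rows and any rank $r$, and let $\varepsilon>0$.*

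**(a) Cubing.** *The attention features have Gram matrix $\tilde{\mathbf G}=\mathbf G^3$, and $\kappa_d(\tilde{\mathbf G})=\kappa^3$.*

**(b) Necessary width.** *If MLP-Attn attains tolerance $\varepsilon$, then*
$$m>\frac{\kappa^6\lambda_r^6}{144\,\varepsilon^2}.$$
*In particular, $m=\Omega(\kappa^6n\log n/\varepsilon^2)$ whenever $\lambda_r^6=\Omega(n\log n)$. For every dataset, tolerance $\varepsilon\lambda_r^3$ requires $m>\kappa^6/(144\varepsilon^2)$.*

**(c) Sufficient width.** *MLP-Attn attains tolerance $\varepsilon\lambda_r^3$ whenever*
$$m\ge\frac{\kappa^6\,r\log(3/\delta)}{\varepsilon^2}.$$
*If $r=n$, this tolerance is at most both $\varepsilon$ and $2\varepsilon\lambda_{\min}(\mathbf K_\infty)$.*

**(d) Baseline.** *For 2L-ReLU, tolerance $\varepsilon$ requires $m>\lambda_1^2/(144\varepsilon^2)$. On $\mu$-incoherent data it is attained, whatever the value of $\kappa$, whenever*
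$$m\ge\frac{n(1+\mu^2n/d)\log(3/\delta)}{\varepsilon^2}.$$

*Proof.* The attention features are $\mathbf Z=\mathbf G\mathbf X$, so $\mathbf H=\mathbf G\mathbf X\mathbf X^T\mathbf G=\mathbf G^3$. Its positive eigenvalues are the $\lambda_i^3$, which proves (a). The rows of $\mathbf Z$ are nonzero because $\mathbf z_i^T\mathbf x_i=\sum_kG_{ik}^2\ge1$.

Part (b) is Lemma 4.1 with $\|\mathbf H\|_2=\kappa^3\lambda_r^3$. Part (c) is Lemma 4.2 with $\|\mathbf H\|_F\le\sqrt r\,\kappa^3\lambda_r^3$. If $r=n$, then $\lambda_n\le\operatorname{tr}(\mathbf G)/n=1$ and
$$\mathbf K_\infty=\mathbb E[\mathbf D_1\mathbf G^3\mathbf D_1]\succeq\lambda_n^3\,\mathbb E\mathbf D_1=\tfrac12\lambda_n^3\mathbf I.$$
Part (d) is the two lemmas with $\mathbf H=\mathbf G$, using $\|\mathbf G\|_F^2\le n+\mu^2n^2/d$. ∎

**Remark 4.4 (Recovery of the Original Estimates).** Take $\delta$ to be inverse polynomial in $n$. Since $r\le n$, Lemma 4.2 gives the deviation bound $O(\lambda_1^3\sqrt{n\log n/m})$ of [1], and part (c) gives its sufficient width $O(\kappa^6n\log n/\varepsilon^2)$. Both hold at every rank and without incoherence. Part (d) gives the baseline width $O(n\log n/\varepsilon^2)$ when $\mu=O(1)$ and $n=O(d)$. At fixed $\delta$, all these logarithms disappear.

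The remaining statements explain why Theorem 4.3 differs from the printed theorem. They are proved in Appendix A.

**Proposition 4.5 (The Printed Lower Bounds Fail).** *For every $n\ge2$ and $k\ge1$ there is a $\sqrt2$-incoherent dataset with $d=n$ and $\kappa=k$ on which both architectures attain tolerance $\varepsilon$ whenever $m\ge64n\log(3/\delta)/\varepsilon^2$. For $\mathbf X=\mathbf I_n$, any $m\ge\log(2n/\delta)/(2\varepsilon^2)$ suffices.*

Letting $k\to\infty$ refutes (B). The identity matrix refutes both (B) and (C) as lower bounds. It has $\lambda_r=1$ and $\mathbf K_\infty=\mathbf I/2$, so passing to relative error does not repair them.

**Proposition 4.6 (The Sign-Flip Bound Is Sharp up to a Logarithm).** *For any features, tolerance $\varepsilon$ is attained whenever*
$$m\ge\frac{8\|\mathbf H\|_2^2\log(2n/\delta)}{\varepsilon^2}.$$
*Consequently, for fixed $\delta$ and $\varepsilon\le1$, assertion (B) fails along every sequence of datasets with $n\to\infty$ and $\lambda_r^6=o(n)$.*

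**Proposition 4.7 (Rank-Deficient Data).** *For every prime $q\ge7$ there is a $6$-incoherent dataset with $n=q^7$, $d=q^2$, $\lambda_r=q^5$ and $\kappa=q$, on which:*

1. *2L-ReLU needs $m>n^{12/7}/(144\varepsilon^2)$ for tolerance $\varepsilon$.*
2. *MLP-Attn has $\mathbf K_\infty\succ0$ and needs $m>q^{14}/(144\varepsilon^2)$ for tolerance $\varepsilon\lambda_{\min}(\mathbf K_\infty)$, whereas $\kappa^6n\log n=7q^{13}\log q$.*

Thus (C), read as a sufficient width, also needs a restriction such as the one in Remark 4.4. Likewise, the condition $r=n$ cannot be deleted from the last sentence of Theorem 4.3(c). These datasets have $\lambda_r^6\ge n\log n$, so they also form an incoherent family with unbounded $\kappa$ on which Theorem 4.3(b) gives (B) as printed.

## 5 Discussion

**What has been simplified.** The two proofs compare as follows.

| Step | In [1] | Here |
|---|---|---|
| $\tilde{\mathbf G}=\mathbf G^3$ | SVD and a spectral transfer lemma | Associativity |
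| Upper bound on the error | Summand norms, matrix variance, matrix Bernstein | Scalar Hoeffding and convexity |
| Least eigenvalue, $r=n$ | Arc-cosine formula and Schur's inequality | $\mathbb E\mathbf D_1=\mathbf I/2$ |
| Lower bound on the error | Not proved | One sign flip and two moments |

**Why the sixth power appears.** Each input activates half of the neurons, up to an imbalance of order $m^{-1/2}$. Inequality (1) shows that this imbalance reaches the kernel multiplied by $\|\mathbf H\|_2=\lambda_1^3$, however the activations of different inputs are correlated. Bringing it below $\lambda_r^3$ takes on the order of $\kappa^6$ neurons.

The condition numbers reported in [1] are $1.2\times10^3$ for MNIST and $8.7\times10^3$ for CIFAR-10. Taking these as given, tolerance $\lambda_r^3$ requires widths above $2\times10^{16}$ and $3\times10^{21}$ respectively.

## 6 Limitations

**Initialization and scale.** Like the theorem in [1], these results concern the kernel at initialization. They do not bound the distance between trained predictors. The barrier also depends on the error scale: by Lemma 4.2, width $r\log(3/\delta)/\varepsilon^2$ already attains the coarser tolerance $\varepsilon\lambda_1^3$. No general $\kappa^6$ lower bound is claimed at the scale $\lambda_{\min}(\mathbf K_\infty)$.

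**Row normalization.** The identity $\tilde{\mathbf G}=\mathbf G^3$ concerns unnormalized attention features, while the experiments in [1] normalize them. Both lemmas still apply, with $\mathbf H$ the normalized Gram matrix. Its condition number is not claimed to equal $\kappa^3$.

## 7 Conclusion

The width barrier for linearized attention follows from two elementary estimates on a general ReLU kernel and the substitution $\mathbf H=\mathbf G^3$. They recover the sufficient width of [1] and supply the missing necessary one. For error $\varepsilon$, the factor $n\log n$ in the printed lower bound must be replaced by $\lambda_r^6$. After this replacement the bound holds for every dataset and is sharp up to a logarithm.

## Appendix A: Proofs of the Counterexamples and of Sharpness

### A.1 Proof of Proposition 4.5

For $0\le a<1/(n-1)$, take
$$\mathbf G=(1+a)\mathbf I-a\mathbf 1\mathbf 1^T,\qquad \mathbf X=\mathbf G^{1/2}.$$
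The diagonal entries of $\mathbf G$ are $1$, and the others have size $a\le\sqrt{2/n}$. Its eigenvalues are $1+a$ and $1-(n-1)a$, whose ratio takes every value in $[1,\infty)$. Since $\lambda_1\le2$, both $\|\mathbf G\|_F^2$ and $\|\mathbf G^3\|_F^2$ are at most $64n$. Lemma 4.2 gives the first claim.

If $\mathbf X=\mathbf I_n$, then $\mathbf H=\mathbf I$ for both architectures. The matrix $\boldsymbol\Delta$ is diagonal, and its diagonal entries are centered Bernoulli averages. Hoeffding's inequality and a union bound give $\Pr(\|\boldsymbol\Delta\|_2>\varepsilon)\le2ne^{-2m\varepsilon^2}$. ∎

### A.2 Proof of Proposition 4.6

The matrix Hoeffding inequality [6, Theorem 1.3], applied to both signs, states the following. If $\mathbf M_1,\dots,\mathbf M_m$ are independent, centered, symmetric $n\times n$ matrices with $\|\mathbf M_s\|_2\le h$, then
$$\Pr\Big(\Big\|\frac1m\sum_s\mathbf M_s\Big\|_2\ge\varepsilon\Big)\le2n\,e^{-m\varepsilon^2/(8h^2)}.$$
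Take $h=\|\mathbf H\|_2$ and $\mathbf M_s=\mathbf D_s\mathbf H\mathbf D_s-\mathbf K_\infty$. Both terms lie between $0$ and $h\mathbf I$, so $\|\mathbf M_s\|_2\le h$, and the first claim follows.

For MLP-Attn, $h^2=\kappa^6\lambda_r^6\ge1$. At fixed $\delta$ and $\varepsilon\le1$, some integer width $O(\kappa^6\lambda_r^6\log n/\varepsilon^2)$ therefore suffices. This is $o(\kappa^6n\log n/\varepsilon^2)$ when $\lambda_r^6=o(n)$. ∎

### A.3 Proof of Proposition 4.7

The data are DeVore's polynomial vectors [11]. For each of the $q^7$ polynomials of degree at most $6$ over $\mathbb F_q$, take the indicator of its graph in $\mathbb F_q^2$, divided by $\sqrt q$. Distinct graphs share at most six points, so these unit vectors are $6$-incoherent and pairwise nonparallel.

A point lies on $q^6$ graphs. Two distinct points lie on $q^5$ common graphs if their first coordinates differ, and on none otherwise. With $\mathbf J$ the $q\times q$ all-ones matrix,
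$$\mathbf X^T\mathbf X=q^5\,\mathbf I+q^4(\mathbf J-\mathbf I_q)\otimes\mathbf J .$$
The positive eigenvalues are $q^6$, with multiplicity one, and $q^5$, with multiplicity $q^2-q$. Thus $\kappa=q$ and $\lambda_1^2=n^{12/7}$. Theorem 4.3(d) gives claim 1.

The attention features $\mathbf z_i=\mathbf X^T\mathbf X\mathbf x_i$ are pairwise nonparallel, because $\mathbf X^T\mathbf X$ is injective on the row space of $\mathbf X$. By [3, Theorem 3.1], the limiting kernel of pairwise nonparallel unit vectors is positive definite. Rescaling the vectors multiplies that kernel on both sides by a positive diagonal matrix, so $\mathbf K_\infty\succ0$ here as well. Finally,
$$\lambda_{\min}(\mathbf K_\infty)\le\frac{\operatorname{tr}\mathbf K_\infty}{n}=\frac{\operatorname{tr}\mathbf G^3}{2n}\le\frac{q^{18}+q^{17}}{2q^7}\le q^{11}.$$
By Theorem 4.3(b), tolerance $\varepsilon\lambda_{\min}(\mathbf K_\infty)$ requires $m>q^{36}/(144\varepsilon^2q^{22})$, which is claim 2. ∎
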